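# The Exact Accuracy of Satellite Gravity Gradiometry with Random Noise for a Bounded Mass Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Freeden and Pereverzev recover the earth's potential from gradiometer data of noise level ε with an error of order $\ln^{-3/2}(1/\varepsilon)$, assuming a square-integrable mass density. We determine how far this can be improved when the density differs from a radial reference model by a bounded amount. For a spherical earth, global data and Gaussian white noise, the minimax error has order $\ln^{-2}(1/\varepsilon)$. We find its exact leading constant and show that Tikhonov regularization attains it. The proof rests on a sharp inequality on the sphere: among functions bounded by one, latitude bands of alternating sign asymptotically maximize every sum of degree variances above a given degree with a completely monotone weight.

**Key words.** Severely ill-posed problem, minimax risk, bounded density, spectral gap, linear programming bound, satellite gravity gradiometry.

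## 1 Introduction

A gradiometer measures the second radial derivative of the gravitational potential on an orbital sphere of radius $r$. We want the potential $F$ on the earth's surface, taken to be a sphere of radius $R<r$. We regard functions on either sphere as real functions on the unit sphere $\Omega$, whose surface measure is normalized to one. Let $\|\cdot\|$ be the $\mathcal L^2(\Omega)$-norm and $f_n$ the spherical harmonic component of degree $n$ of $f$. Put

$$\lambda_n=n+\tfrac12,\qquad \|f\|_s^2=\sum_{n\ge0}\lambda_n^{2s}\|f_n\|^2,\qquad h=\ln\frac rR .$$

The data are

$$G^\varepsilon=\Lambda F+\varepsilon\xi,\qquad (\Lambda F)_n=\sigma_nF_n,\qquad \sigma_n=\frac{(n+1)(n+2)}{r^2}\,e^{-hn}. \tag{1}$$

Here $\xi$ is white noise, that is, $\mathbb E(f,\xi)=0$ and $\mathbb E(f,\xi)(g,\xi)=(f,g)$. Tikhonov regularization wavelets give a multiscale representation of the estimator

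$$F^\varepsilon_\gamma=(\gamma^2I+\Lambda^*\Lambda)^{-1}\Lambda^*G^\varepsilon . \tag{2}$$

FREEDEN, PEREVERZEV (2001) bound its root-mean-square error by $(1+o(1))\|F\|_s(2h)^s\ln^{-s}(1/\varepsilon)$. They arrive at the value $s=3/2$ by assuming that the earth's density is square-integrable.

The density is in fact bounded, and we ask what this is worth. Fix a bounded radial reference density $\rho_0$ and a number $M>0$. With $\mathcal G$ the gravitational constant, let $\mathcal F_M$ consist of the potentials

$$F(x)=\mathcal G\int_{|y|<R}\frac{\rho(y)}{|Rx-y|}\,dy,\quad x\in\Omega,\qquad\text{with }|\rho-\rho_0|\le M. \tag{3}$$

The choice $\rho_0\equiv M$ expresses the constraint $0\le\rho\le2M$. We prove that for Gaussian $\xi$ and $\varepsilon\to0$,

$$\inf_{\hat F}\sup_{F\in\mathcal F_M}\big(\mathbb E\|\hat F-F\|^2\big)^{1/2}
=\Big(\frac{\pi^3}{\sqrt{30}}+o(1)\Big)\,\mathcal GMR^2\,\Big(\frac h{\ln(1/\varepsilon)}\Big)^2, \tag{4}$$

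where the infimum runs over all estimators. The estimator (2) with $\gamma=\varepsilon\ln^4(1/\varepsilon)$ has this maximal error under every white noise. Theorem 4.1 also covers the norms $\|\cdot\|_q$ for $0\le q\le3/2$. Theorem 4.2 gives the exact mean absolute error on the Sobolev balls used by Freeden and Pereverzev.

The exponent 2 in (4) is easy to obtain, and the difficulty lies in the constant. For Sobolev balls and quadratic loss, sharp asymptotics in problems of this kind go back to GOLUBEV, KHASMINSKII (1999). There the problem is diagonal in the singular basis. A pointwise bound on $\rho$ is not diagonal, and we have to find out how much energy a bounded function can place just above a given degree. Our answer is the asymptotically sharp inequality

$$\sum_{\lambda_n\ge N}w\Big(\frac{\lambda_n}N\Big)\|f_n\|^2\le\Big(1+\frac C{N^2}\Big)\frac8{\pi^2}\sum_{k=1,3,5,\dots}\frac{w(k)}{k^2}. \tag{5}$$

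It holds with an absolute constant $C$ for $|f|\le1$, $N\ge2$ and every completely monotone $w$ on $(0,\infty)$. The numbers $8/(\pi^2k^2)$ are the energies of the harmonics of a square wave.

On the circle, the extremal role of the square wave for functions with a spectral gap and a bounded derivative of given order is classical (TAIKOV (1967), KORNEICHUK (1991)). Those arguments are one-dimensional, and the constants need not carry over to the sphere. For the uniform norm, SOLYANIK (2026) found the constant $7\zeta(3)/4$ for functions on the sphere with a spectral gap and bounded Laplacian, while the circle has $\pi^2/8$. Inequality (5) shows that in mean square the one-dimensional constants do carry over. We know of no earlier result of this kind on the sphere.

The proof of (5) is a linear programming argument with an interpolating auxiliary function, in the manner of COHN, KUMAR (2007). The constraint we use is the triangle inequality for covariances of two-valued fields (see MATHERON (1993)). The auxiliary function modifies the extremal minorant of the exponential due to GRAHAM, VAALER (1981). Densities that take only their extreme admissible values are familiar in gravimetry from PARKER (1975).

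## 2 A constraint on the degree variances

We begin with an integral consequence of subadditivity.

**LEMMA 2.1.** *Let $V$ be continuous on $[0,1]$, with $V(x+y)\le V(x)+V(y)$ whenever $x,y\ge0$ and $x+y\le1$. Then*

$$\int_0^1(3x-5x^3)V(x)\,dx\ge0 .$$

*Proof.* Put $\omega=\sqrt{71}/2$ and

$$\nu(x)=\frac x{19}\Big(3+\chi\big(\ln\tfrac1x\big)\Big),\qquad
\chi(\tau)=e^{-9\tau/2}\Big(35\cos\omega\tau-\frac{65}{\sqrt{71}}\sin\omega\tau\Big).$$

We claim that for every continuous $V$,

$$\int_0^1(3x-5x^3)V(x)\,dx=\int_0^1\!\!\int_0^1 30u^2(1-u)^2\,\nu(x)\big[V(ux)+V((1-u)x)-V(x)\big]\,du\,dx. \tag{6}$$

By the Weierstrass theorem it suffices to take $V(x)=x^j$. The left side is then $2(1-j)/((j+2)(j+4))$. The right side is the product of

$$\int_0^1\nu(x)x^j\,dx=\frac1{19}\Big(\frac3{j+2}+\frac{35j+195}{j^2+13j+60}\Big)=\frac{2(j+3)(j+5)}{(j+2)(j^2+13j+60)}$$

and

$$\frac{120}{(j+3)(j+4)(j+5)}-1=\frac{(1-j)(j^2+13j+60)}{(j+3)(j+4)(j+5)} .$$

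This proves (6), and it remains to show that $\nu\ge0$.

Write $\chi(\tau)=c\,e^{-9\tau/2}\cos(\omega\tau+\delta)$, where $0<c<36$ and $0<\delta<0.221$. The minimum of $\chi$ on $[0,\infty)$ is its first local minimum. This occurs at

$$\omega\tau+\delta=\pi-\arctan(9/\sqrt{71})>2.321 .$$

There $\tau>0.498$, and the cosine has modulus $\sqrt{71/152}<0.69$. Hence $\chi\ge-36\cdot0.69\,e^{-2.24}>-3$. ∎

With the Bessel function $J_0$, define

$$\beta(t)=\int_0^1(3x-5x^3)J_0(tx)\,dx,\qquad\text{so that }\beta(0)=\tfrac14 .$$

**LEMMA 2.2.** *There is an absolute constant $C$ such that, for $|f|\le1$ and $0<\theta\le\pi/2$,*

$$\sum_{n\ge0}\beta(\lambda_n\theta)\|f_n\|^2\le(1+C\theta^2)\,\beta(0). \tag{7}$$

*Proof.* By the Funk–Hecke formula, the mean of $f(x)f(y)$ over pairs at angular distance $\theta$ is the continuous function

$$c(\theta)=\sum_n\|f_n\|^2P_n(\cos\theta).$$

Any three numbers in $[-1,1]$ satisfy $a_1a_2+a_2a_3-a_1a_3\le1$, as one checks at the vertices of the cube. Apply this to the values of $f$ at three consecutive points on a great circle, and average over all rotations. It follows that $1-c$ is subadditive on $[0,\pi]$. Lemma 2.1 therefore gives

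$$\int_0^1(3x-5x^3)\,c(\theta x)\,dx\le\tfrac14 .$$

Now compare the Mehler–Dirichlet and Poisson integrals

$$P_n(\cos\theta)=\frac2\pi\int_0^\theta\frac{\cos\lambda_n\psi\,d\psi}{\sqrt{2\cos\psi-2\cos\theta}},\qquad
J_0(\lambda_n\theta)=\frac2\pi\int_0^\theta\frac{\cos\lambda_n\psi\,d\psi}{\sqrt{\theta^2-\psi^2}} .$$

The ratio of the two radicands lies between $\sin\theta/\theta$ and 1. Thus $P_n(\cos\theta)-J_0(\lambda_n\theta)=O(\theta^2)$ uniformly in $n$. Since $\sum\|f_n\|^2\le1$, we obtain (7). ∎

## 3 An extremal majorant

Inequality (7) is preserved by positive mixtures of dilates of $\beta$. We construct such a mixture that is nonnegative, majorizes $e^{-zt}$ for $t\ge1$, and has the value at zero required by (5).

From now on $k$ runs over $1,3,5,\dots$. For $z>0$ and real $p$, put

$$\ell(z)=\sum_k\frac{e^{-kz}}k,\qquad \alpha(p)=\frac p{2\sinh p},\qquad A(z)=\alpha'(z)+z\ell(z),\qquad B(p)=\alpha''(p)-\alpha(p).$$

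The functions $\alpha$ and $B$ are even and analytic. For $z>0$ we have $\alpha(z)=\sum_kze^{-kz}$ and $\ell'(z)=-\alpha(z)/z$.

**LEMMA 3.1.** *$A>0$ and $B'>0$ on $(0,\infty)$.*

*Proof.* Write $\mathrm s=\sinh z$ and $\mathrm c=\cosh z$. Differentiation gives

$$B=\frac{z-\mathrm{sc}}{\mathrm s^3},\qquad B'=\frac{\mathrm s^3+3\mathrm s-3z\mathrm c}{\mathrm s^4},\qquad
\Big(\frac Az\Big)'=\frac{2z^2-z\,\mathrm{sc}-\mathrm s^2}{2z^2\mathrm s^3}.$$

The numerator of $B'$ vanishes at zero and has derivative $3\mathrm s(\mathrm{sc}-z)>0$. The last expression is negative, and $A/z\to0$ as $z\to\infty$. ∎

For $0\le x\le\pi$ and $\zeta=x+iz$, define

$$\begin{aligned}\kappa(x,z)&=\sum_ke^{-kz}\big((\pi-x)\cos kx+z\sin kx\big)-z\ell(z)\sin x\\
&=\operatorname{Re}\frac{i(\pi-\zeta)}{2\sin\zeta}-z\ell(z)\sin x .\end{aligned} \tag{8}$$

Our auxiliary function is

$$m_z(t)=\frac4{\pi^2}\int_0^\pi\kappa(x,z)\cos tx\,dx .$$

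Working term by term in (8), we find

$$\kappa(\pi,z)=0,\qquad\int_0^\pi x\kappa(x,z)\,dx=0,\qquad m_z(0)=\frac8{\pi^2}\sum_k\frac{e^{-kz}}{k^2}, \tag{9}$$

and

$$\kappa_x(0,z)=-A,\quad\kappa_x(\pi,z)=A,\quad\kappa_{xx}(\pi,z)=0,\quad\kappa_{xxx}(\pi,z)=-A-B'. \tag{10}$$

**LEMMA 3.2.** *$m_z(t)\ge0$ for $0\le t\le1$, and $m_z(t)\ge e^{-zt}$ for $t\ge1$.*

*Proof.* By continuity we may assume that $t$ is not an odd integer. Termwise integration gives

$$m_z(t)=\frac4{\pi^2}\cos^2\frac{\pi t}2\,\Big[S(t)+S(-t)-\frac{2z\ell(z)}{1-t^2}\Big],\qquad
S(t)=\sum_ke^{-kz}\Big(\frac1{(k+t)^2}+\frac z{k+t}\Big). \tag{11}$$

Let $0\le t<1$, and expand the bracket as a sum over $k$. The term $k=1$ is at least $e^{-z}(1-t)^{-2}$. The other terms add up to at least

$$-\frac{2z}{3(1-t^2)}\sum_{k\ge3}e^{-kz}=-\frac{e^{-z}}{3(1-t^2)}\cdot\frac{2z}{e^{2z}-1}\ge-\frac{e^{-z}}{3(1-t)^2}.$$

This proves the first assertion.

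For $t>-1$ we have $S(t)=\int_0^\infty e^{-tp}\alpha(p+z)\,dp$. For $|t|<1$ we have

$$\int_{\mathbb R}e^{-tp}\alpha(p)\,dp=\sum_k\Big(\frac1{(k+t)^2}+\frac1{(k-t)^2}\Big)=\frac{\pi^2}{4\cos^2(\pi t/2)} .$$

Shifting $p$ by $z$ and splitting the integral at zero gives

$$\frac{\pi^2e^{-zt}}{4\cos^2(\pi t/2)}=S(-t)+\int_0^\infty e^{-tp}\alpha(p-z)\,dp .$$

Both sides are meromorphic in $\operatorname{Re}t>-1$, so the identity holds there too. Inserting it in (11), we obtain for $t>1$

$$m_z(t)-e^{-zt}=\frac4{\pi^2}\cos^2\frac{\pi t}2\int_0^\infty e^{-tp}Y(p)\,dp,$$

where

$$Y(p)=2z\ell(z)\sinh p+\alpha(p+z)-\alpha(p-z).$$

We have $Y(0)=0$. By Lemma 3.1, $Y'(0)=2A(z)>0$ and $Y''-Y=B(p+z)-B(|p-z|)\ge0$. Consequently

$$Y(p)=Y'(0)\sinh p+\int_0^p\sinh(p-v)\,(Y''-Y)(v)\,dv\ge0 .\qquad∎$$

To represent $m_z$ as a positive mixture, we need a third-order monotonicity property of $\kappa$. Let $\mathcal D=x^{-1}\partial_x$, so that

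$$x^5\mathcal D^3=x^2\partial_x^3-3x\partial_x^2+3\partial_x .$$

**LEMMA 3.3.** *$\mathcal D^3\kappa\le0$ for $0<x\le\pi$ and $z>0$.*

*Proof.* First consider

$$T(x)=x^5\mathcal D^3\sin x=(3-x^2)\cos x+3x\sin x .$$

Its derivative $x(\cos x+x\sin x)$ changes sign once on $(0,\pi)$, from plus to minus. Since $T(0)=3$ and $T(\pi)=\pi^2-3$, we have $T\ge3$ on $[0,\pi]$.

The first term in the second line of (8) is harmonic. Therefore

$$\kappa_{xx}+\kappa_{zz}=\big(z\ell-(z\ell)''\big)\sin x=\Big(A+\frac{\alpha(z)}z\Big)\sin x .$$

Put $U=-\mathcal D^3\kappa$. The commutation rule $\mathcal D(\partial_x^2+\frac jx\partial_x)=(\partial_x^2+\frac{j+2}x\partial_x)\mathcal D$ yields

$$U_{xx}+\frac6xU_x+U_{zz}=-\Big(A+\frac{\alpha(z)}z\Big)\frac{T(x)}{x^5}\le0. \tag{12}$$

The function $x^5U$ extends continuously to $[0,\pi]\times(0,\infty)$. It behaves as follows at the boundary of this half-strip.

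(i) At $x=0$ it equals $3A>0$, by (10).

(ii) At $x=\pi$ it equals $(\pi^2-3)A+\pi^2B'>0$, by (10).

(iii) As $z\to\infty$ it tends to zero uniformly in $x$, by the series in (8).

(iv) It is positive for all $x$ when $z$ is small. To see this, write

$$\kappa=\frac{\pi z}{2(x^2+z^2)}-\operatorname{Im}\Big(\frac{\pi-\zeta}{2\sin\zeta}-\frac\pi{2\zeta}\Big)-z\ell(z)\sin x .$$

The first term makes a positive contribution to $U$. The function in parentheses is holomorphic near $[0,\pi]$ and real on that interval. So the first three $x$-derivatives of the second term are $O(z)$, uniformly in $x$. Hence $x^5U\ge3z\ell(z)-O(z)$, and $\ell(z)\to\infty$ as $z\to0$.

Let $\delta>0$. The operator in (12) annihilates $x^{-5}$, so $U+\delta x^{-5}$ is a supersolution. By (i)–(iv) it is positive on the boundary of $[x_0,\pi]\times[z_0,z_1]$, provided that $z_0$ is small, $z_1$ is large, and then $x_0$ is small. By the minimum principle it is nonnegative inside. Exhausting the half-strip and letting $\delta\to0$ gives $U\ge0$. ∎

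**LEMMA 3.4.** *For each $z>0$ there is a finite positive measure $\mu_z$ on $(0,\pi]$ such that*

$$m_z(t)=\int\beta(at)\,d\mu_z(a). \tag{13}$$

*Proof.* Fix $z$. For $0<y\le\pi^2$, put

$$\Phi(y)=\kappa(\sqrt y,z),\qquad I(y)=\int_0^1\Phi(uy)\,du,$$

so that $(yI)'=\Phi$. By (9) and (10),

$$I(\pi^2)=I'(\pi^2)=0,\qquad I''(\pi^2)=\pi^{-2}\Phi'(\pi^2)>0 .$$

For $j=1,2,3$ we have $\Phi^{(j)}(y)=O(y^{1/2-j})$, so we may differentiate under the integral sign. Lemma 3.3 then gives

$$I'''(y)=\int_0^1u^3\Phi'''(uy)\,du\le0 .$$

We now use the standard representation of multiply monotone functions (WILLIAMSON (1956)), which here is just Taylor's formula at $\pi^2$:

$$I(y)=\int_{(0,\pi^2]}\Big(1-\frac yv\Big)_+^2\,d\mu(v),\qquad d\mu=\frac{\pi^4}2I''(\pi^2)\,\delta_{\pi^2}-\frac{v^2}2I'''(v)\,dv\ \ge0 .$$

Letting $y\to0$ shows that $\mu$ is finite. Multiplying by $y$ and differentiating gives

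$$\kappa(x,z)=\int b\big(x/\sqrt v\big)\,d\mu(v), \tag{14}$$

where $b(x)=(1-x^2)(1-3x^2)$ on $[0,1]$ and $b(x)=0$ for $x>1$.

Finally,

$$\int_0^1b(x)\cos tx\,dx=2\int_0^1\frac{u^5}{\sqrt{1-u^2}}\,\beta(tu)\,du. \tag{15}$$

To verify this, compare the coefficients of $(-1)^jt^{2j}/(2j)!$. On the left the coefficient is $4(1-2j)/((2j+1)(2j+3)(2j+5))$. On the right it is

$$2\cdot\frac{(2j+4)!!}{(2j+5)!!}\cdot\frac{(2j-1)!!}{(2j)!!}\cdot\frac{2(1-2j)}{(2j+2)(2j+4)},$$

which is the same number. Formulas (14) and (15) give (13). ∎

We now introduce the latitude bands. With $\theta$ the colatitude, put

$$\varphi^N=\operatorname{sign}\sin j\theta=\frac4\pi\sum_k\frac{\sin kj\theta}k,\qquad j=\lceil N\rceil+1 .$$

**THEOREM 3.5.** *There is an absolute constant $C$ such that (5) holds for all measurable $|f|\le1$, all $N\ge2$ and all completely monotone $w$ on $(0,\infty)$. Moreover, $\varphi^N_n=0$ for $n<N$, and for every bounded continuous $w$ on $[1,\infty)$,*

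$$\lim_{N\to\infty}\sum_{\lambda_n\ge N}w\Big(\frac{\lambda_n}N\Big)\|\varphi^N_n\|^2=\frac8{\pi^2}\sum_k\frac{w(k)}{k^2}. \tag{16}$$

*Proof.* Apply (7) with $\theta=a/N\le\pi/2$, and integrate against $\mu_z$. With Lemmas 3.2 and 3.4 this gives

$$\sum_{\lambda_n\ge N}e^{-z\lambda_n/N}\|f_n\|^2\le\sum_{n\ge0}m_z\Big(\frac{\lambda_n}N\Big)\|f_n\|^2\le\Big(1+\frac C{N^2}\Big)m_z(0),$$

where $C$ does not depend on $z$. By (9), this is (5) for $w(t)=e^{-zt}$. The case $z=0$ is Parseval's inequality. By Bernstein's theorem, every completely monotone function is a positive mixture of these exponentials, and (5) follows.

For $n<N$, the function $P_n(\cos\theta)\sin\theta$ is a sine polynomial of degree less than $j$. It is therefore orthogonal to $\operatorname{sign}\sin j\theta$ on $[0,\pi]$. As $\varphi^N$ is zonal, $\varphi^N_n=0$.

To prove (16), extend $w$ by the constant $w(1)$ to $[0,1]$. Choose a smooth function $0\le\psi(\theta)\le1$ vanishing near the poles, and set

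$$u^{(k)}=\frac4{\pi k}\,\psi(\theta)\sin kj\theta .$$

If $\|1-\psi\|$ is small and $k_0$ is large, then $u=\sum_{k\le k_0}u^{(k)}$ is close to $\varphi^N$ in $\mathcal L^2(\Omega)$, uniformly in $N$.

For fixed $k$ and $\psi$, the Laplace–Beltrami operator $\Delta$ satisfies $\|(\Delta+k^2j^2)u^{(k)}\|=O(N)$. Since $-\Delta$ has eigenvalues $\lambda_n^2-\frac14$, the part of $u^{(k)}$ with $|\lambda_n/N-k|>\delta$ has norm $O(1/N)$ for each $\delta>0$. Also $\|u^{(k)}\|^2\to8\|\psi\|^2/(\pi k)^2$. Hence

$$\sum_nw\Big(\frac{\lambda_n}N\Big)\|u_n\|^2\to\frac8{\pi^2}\|\psi\|^2\sum_{k\le k_0}\frac{w(k)}{k^2}.$$

Letting $k_0\to\infty$ and $\|1-\psi\|\to0$ gives (16). ∎

## 4 The exact error

Put

$$K_s=\Big(\frac8{\pi^2}\sum_kk^{-2s-2}\Big)^{1/2},\qquad P=2\pi\mathcal GMR^2 .$$

In particular $K_1=\pi/\sqrt{12}$ and $K_2=\pi^2/\sqrt{120}$. Fix $0\le q\le3/2$ and $0<\eta<1$. Let $\gamma\to0$, and write $L=\ln(1/\gamma)$.

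Write $\rho=\rho_0+Mf$ with $|f|\le1$, and let $f(y)$ be the restriction of $f$ to the sphere of radius $Re^{-y}$. Expanding the Newton kernel in (3) gives

$$F_n=\frac P{\lambda_n}\int_0^\infty f_n(y)\,e^{-(n+3)y}\,dy,\qquad n\ge1. \tag{17}$$

With $b_n=\gamma^2/(\gamma^2+\sigma_n^2)$, the risk of (2) under any white noise is

$$\mathbb E\|F^\varepsilon_\gamma-F\|_q^2=\sum_n\lambda_n^{2q}b_n^2\|F_n\|^2+\varepsilon^2\sum_n\frac{(2n+1)\lambda_n^{2q}\sigma_n^2}{(\sigma_n^2+\gamma^2)^2}. \tag{18}$$

*The variance.* Bound $\sigma_n^2/(\sigma_n^2+\gamma^2)^2$ by $\gamma^{-2}$ for $n\le2L/h$, and by $\sigma_n^2\gamma^{-4}$ for larger $n$. The second term in (18) is then

$$O(\varepsilon^2\gamma^{-2}L^{2q+2}). \tag{19}$$

This is $o(L^{2q-4})$ if $\gamma\ge\varepsilon\ln^4(1/\varepsilon)$.

*The bias.* Take $N=(1-\eta)L/h$. For $\lambda_n<N$ we have $b_n=O(\gamma^{2\eta})$. These degrees therefore contribute $O(\gamma^{4\eta}L^{2q})$, uniformly on $\mathcal F_M$.

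For the other degrees we use $b_n\le1$. The Cauchy–Schwarz inequality in (17) gives

$$\|F_n\|^2\le P^2\lambda_n^{-3}\int_0^\infty\|f_n(y)\|^2e^{-\lambda_ny}\,dy .$$

Since $q\le3/2$, the weight $w_y(t)=t^{2q-3}e^{-ty}$ is completely monotone. Rescaling $y$ and applying Theorem 3.5 on each layer, we obtain

$$\begin{aligned}\sum_{\lambda_n\ge N}\lambda_n^{2q}\|F_n\|^2
&\le P^2N^{2q-4}\int_0^\infty\sum_{\lambda_n\ge N}w_y\Big(\frac{\lambda_n}N\Big)\Big\|f_n\Big(\frac yN\Big)\Big\|^2dy\\
&\le\Big(1+\frac C{N^2}\Big)P^2K_{2-q}^2\,N^{2q-4}.\end{aligned} \tag{20}$$

*The example.* Let $F^0$ be the potential of $\rho_0$. Let $F^N$ be the potential of the density $M\varphi^N$, taken independent of depth. Then $F^0\pm F^N\in\mathcal F_M$, and by (17),

$$F^N_n=\frac{P\,\varphi^N_n}{\lambda_n(n+3)} .$$

Theorem 3.5 shows that $F^N_n=0$ for $n<N$, and that

$$\|F^N\|_q=(1+o(1))\,PK_{2-q}\,N^{q-2}. \tag{21}$$

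If $N=(1+\eta)L/h$, then $b_n\to1$ uniformly for $n\ge N$. So (21) is also an asymptotic lower bound for the norm of the bias at $F^0+F^N$.

*Arbitrary estimators.* Let $\xi$ be Gaussian, and take $N=(1+\eta)h^{-1}\ln(1/\varepsilon)$. Then

$$\|\Lambda F^N\|\le\|F^N\|\sup_{n\ge N}\sigma_n=o(\varepsilon).$$

The total variation distance $d$ between the laws of the data under $F^0+F^N$ and $F^0-F^N$ therefore tends to zero. Every estimator satisfies

$$\|\hat F-F^0-F^N\|_q^2+\|\hat F-F^0+F^N\|_q^2\ge2\|F^N\|_q^2 .$$

Integrate this against the minimum of the two laws, which has mass $1-d$. The result is

$$\sup_{F\in\mathcal F_M}\mathbb E\|\hat F-F\|_q^2\ge(1-d)\|F^N\|_q^2. \tag{22}$$

Letting $\eta\to0$ after $\varepsilon\to0$ in (18)–(22) proves the main result.

**THEOREM 4.1.** *Let $0\le q\le3/2$ and $C_q=2\pi\mathcal GMR^2K_{2-q}$, and let $\varepsilon\to0$.*

*(a) If $\xi$ is any white noise, $\gamma\to0$ and $\gamma\ge\varepsilon\ln^4(1/\varepsilon)$, then*

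$$\sup_{F\in\mathcal F_M}\big(\mathbb E\|F^\varepsilon_\gamma-F\|_q^2\big)^{1/2}=(1+o(1))\,C_q\Big(\frac h{\ln(1/\gamma)}\Big)^{2-q}.$$

*(b) If $\xi$ is Gaussian white noise, then*

$$\inf_{\hat F}\sup_{F\in\mathcal F_M}\big(\mathbb E\|\hat F-F\|_q^2\big)^{1/2}=(1+o(1))\,C_q\Big(\frac h{\ln(1/\varepsilon)}\Big)^{2-q},$$

*and (2) with $\gamma=\varepsilon\ln^4(1/\varepsilon)$ attains this value.*

For $q=0$ we have $C_0=\pi^3\mathcal GMR^2/\sqrt{30}$, which is (4). By duality, Theorem 3.5 also applies to Sobolev balls.

**THEOREM 4.2.** *Let $s,Q>0$, and let $\xi$ be Gaussian white noise. As $\varepsilon\to0$,*

$$\inf_{\hat F}\sup_{\|F\|_s\le Q}\mathbb E\|\hat F-F\|_{\mathcal L^1(\Omega)}=(1+o(1))\,QK_s\Big(\frac h{\ln(1/\varepsilon)}\Big)^s .$$

*The estimator (2) with $\gamma=\varepsilon\ln^{s+2}(1/\varepsilon)$ satisfies this upper bound under every white noise.*

*Proof.* Take $N=(1-\eta)L/h$. By (19) with $q=0$, the noise contributes $O(L^{-s-1})$. The bias in the degrees with $\lambda_n<N$ is $O(\gamma^{2\eta})$. For $|f|\le1$, inequality (5) with $w(t)=t^{-2s}$ gives

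$$\sum_{\lambda_n\ge N}b_n(F_n,f_n)\le Q\Big(\sum_{\lambda_n\ge N}\lambda_n^{-2s}\|f_n\|^2\Big)^{1/2}\le(1+o(1))QK_sN^{-s}.$$

The supremum of the left side over $f$ is the $\mathcal L^1$-norm of the remaining bias. This proves the upper bound.

For the lower bound, take $N=(1+\eta)h^{-1}\ln(1/\varepsilon)$ and

$$F=Q\,\|\varphi^N\|_{-s}^{-1}\sum_n\lambda_n^{-2s}\varphi^N_n .$$

Then $\|F\|_s=Q$ and $\|\Lambda F\|=o(\varepsilon)$. By (16),

$$\|F\|_{\mathcal L^1}\ge(F,\varphi^N)=Q\|\varphi^N\|_{-s}=(1+o(1))QK_sN^{-s}.$$

Apply the argument for (22) to the pair $\pm F$, now using the triangle inequality in $\mathcal L^1$. Finally let $\eta\to0$. ∎

## 5 Final Discussion

A bound on the density raises the exponent of Freeden and Pereverzev from $3/2$ to $2$, and under Gaussian noise no method goes further on $\mathcal F_M$. Their estimator reaches the optimal constant without knowledge of $M$ or $\rho_0$, provided that $\ln\gamma\sim\ln\varepsilon$ and $\gamma\ge\varepsilon\ln^4(1/\varepsilon)$. The choice $\gamma=\varepsilon^{1/2}$ loses exactly a factor 4 for $q=0$.

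The lower bound survives several further restrictions on the density:

- In the example, $\rho-\rho_0$ takes only the values $\pm M$.
- The two competing potentials agree in all degrees below $N$. Exact knowledge of any fixed number of leading coefficients therefore does not remove the ambiguity between them.
- The perturbation may be confined to a crust $aR<|y|<R$ with $a<1$ fixed. This only multiplies $F^N_n$ by $1-a^{n+3}$.

The following table gives the coefficient of $\ln^{-2}(1/\varepsilon)$ in (4), converted to geoid height. It uses $R=6378$ km, $M=1000$ kg/m³ and surface gravity $g=9.8$ m/s².

| $r-R$ [km] | $C_0h^2/g$ [km] |
|---|---|
| 200 | 1.50 |
| 250 | 2.32 |
| 300 | 3.31 |
| 400 | 5.80 |
| 500 | 8.93 |

These are leading constants for the worst admissible density. We have not estimated the $o(1)$ term at a realistic noise level.

Theorem 3.5 has consequences outside gradiometry. With $w(t)=t^{-4}$ it gives the mean-square counterpart of Solyanik's inequality. If $u_n=0$ for $n<N$, then

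$$\|u\|\le\Big(\frac{\pi^2}{\sqrt{120}}+o(1)\Big)N^{-2}\|\Delta u\|_\infty\qquad(N\to\infty),$$

and the constant is best possible. With $N=\lambda_n$, $w(t)=e^{-z(t-1)}$ and $z\to\infty$, it shows that every real spherical harmonic $Y$ of degree $n\ge2$ satisfies

$$\|Y\|_{\mathcal L^1}\le\Big(\frac{2\sqrt2}\pi+O(n^{-2})\Big)\|Y\| .$$

We do not claim that this last constant is sharp for a single degree.

The constant for $3/2<q<2$ remains open here. The layer weights in (20) are then no longer completely monotone, so Theorem 3.5 does not apply to them.
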